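# Value Covering Number: Approximate POMDP Planning without Being Given the Metric

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covering number bounds for POMDP planning assume that the planner can measure distances between beliefs. This is a serious restriction when the distance is defined through value functions. We remove it for the *value metric*, in which two beliefs are close if every policy has nearly the same value at both. Let Λ bound the problem size, including the horizon and the inverse accuracy. Given an upper bound C on the covering number of the reachable beliefs at radius $2^{-O(\log^2\Lambda)}$, our randomized planner finds a near-optimal policy in time $(2C)^{2^{O(\sqrt{\log\Lambda})}}$. Given a bound for the convex hull of these beliefs at radius $2^{-O(\log^3\Lambda)}$, it takes time quasi-polynomial in Λ and that bound. The results hold for all finite-state POMDPs. With unit-cost belief updates and integrals, they also hold for continuous-state POMDPs that have an accurate finite-dimensional description, such as bounded nonlinear systems with Gaussian noise in fixed dimension.

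**Keywords:** POMDP; Covering Number; Continuous-state Space; Complexity Theory

## 1. INTRODUCTION

A discrete POMDP can be solved approximately in time polynomial in the $\ell_1$ covering number of its reachable beliefs [10, 19]. The $\ell_1$ metric, however, counts distinctions that have no effect on reward. Following the representation learning method of Brechtel et al. [4], Zhang and Liu [20] proposed a coarser metric for continuous-state POMDPs. It compares the masses that beliefs give to cells on which the optimal α-functions are nearly constant. Their planner needs those cells, and the cells are defined by the solution. This raises a basic question. Does a small cover in a value-defined metric help a planner that is not given the metric?

Earlier methods need a known metric or a structure that can be computed first. Even-Dar et al. [7] plan in time exponential in the exact rank of a POMDP. Lossless value-directed compression [16] likewise uses exact linear dependencies, which an arbitrarily small perturbation can destroy. Lossy methods [2, 12, 16] bound the error of the reduced model they compute, but need not find a small model whenever one exists in the value metric. The quasi-polynomial planners of [6, 9] rest on a different assumption, informative observations.

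In this paper, we answer the question for the metric defined by the values of all policies. We plan in time $2^{\Lambda^{o(1)}}$ whenever the reachable beliefs have a quasi-polynomial covering number at a quasi-polynomially small radius. To our knowledge, nothing better than time exponential in a power of Λ was known under this assumption, even for covering number two. We also plan in time $2^{O(r\log^4\Lambda)}$ when the policy values at reachable beliefs have rank r up to a quasi-polynomially small entrywise error. Neither result assumes observability or mixing.

The idea is to guess collisions. If the cover is small, any long list of beliefs contains two that no policy can distinguish. One correct guess of such a pair shows that the typical successors of their difference are negligible too, so it can eliminate many directions at once. A recursion of depth k, with t guesses per level, yields $t^k$ directions. Once this exceeds the dimension of the model, we obtain a reliable distance test.

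Several tools are borrowed. Our basic search is an optimistic method in the style of [3, 15]. We count directions by the determinant argument for the eluder dimension [17], and discard outliers by peeling, as in [1]. Pruning a search by forced collisions goes back to work on sparse hard sets [8]. The new ingredient is the recursive test of Lemma 4.

## 2. DEFINITIONS

A POMDP is a tuple $(S,A,Z,T,R,\Omega)$ with an initial belief $b_0$. The state space S is measurable, and the action and observation sets A and Z are finite. Decisions are made at steps $h=0,\dots,H-1$, and the model may depend on the step. Rewards are nonnegative, with $\sum_h\sup R_h\le1$. A discounted problem takes this form after rescaling and truncation at $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$.

We write $b^{a,z}$ for the Bayesian update of b, and $\mathcal R_h$ for the set of beliefs reachable from $b_0$ at step h. Policies depend on the history and may stop at any step, earning nothing further. Stopping does not change the optimal value $V^*$. A policy π started at step h has a value function $\alpha_\pi:S\to[0,1]$. Let $\Gamma_h$ be the set of these functions, and write $\alpha\cdot x=\int\alpha\,dx$. Logarithms are in base 2.

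**Definition 1.** *The value norm of a signed measure x at step h is the seminorm*
$$\|x\|=\max_{\alpha\in\Gamma_h}|\alpha\cdot x|.$$
*We denote by $\mathcal C(\delta)$ the maximum over h of the least number of balls of radius δ that cover $\mathcal R_h$. The corresponding number for the convex hulls of the sets $\mathcal R_h$ is $\widehat{\mathcal C}(\delta)$.*

This is the smallest seminorm in which the value of every policy is 1-Lipschitz. In particular, $\mathcal C(\delta)$ never exceeds the $\ell_1$ covering number. The planner is not given any means of evaluating the norm. It receives the model and a description of the following kind, which may be very wasteful.

**Definition 2.** *An $(n,B,\delta)$-description, with $B\ge1$, consists of maps $\phi_h:S\to\mathbb R^n$ with $|\phi_h(s)|_2\le1$. For each $\alpha\in\Gamma_h$ there must be a vector θ with $|\theta|_2\le B$ and $\sup_s|\alpha(s)-\theta\cdot\phi_h(s)|\le\delta$.*

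For an n-state POMDP, the state indicators give an $(n,\sqrt n,\delta)$-description for every δ. A continuous example appears at the end of Section 3.

We charge unit cost for arithmetic and for sampling from a finite distribution. In the spirit of [20], we also charge unit cost for updating a reachable belief and for computing its observation probabilities and its integrals of $R_h$ and $\phi_h$. With finitely many states, these are matrix-vector products.

To compare beliefs, we will plan for their differences.

**Definition 3.** *A mixture of size p at step h is a formal sum $x=\sum_{i=1}^p w_ib_i$, with $b_i\in\mathcal R_h$ and $\sum_i|w_i|=1$. Its observation probabilities and successors are*
$$q(z|x,a)=\sum_i|w_i|\Pr(z|b_i,a),\qquad x^{a,z}=\sum_i\frac{w_i\Pr(z|b_i,a)}{q(z|x,a)}\,b_i^{a,z},$$
*where terms of probability zero are omitted. For mixtures at the same step, $y\ominus y'$ is the mixture $\frac12y-\frac12y'$, with no terms cancelled.*

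A *run* of a policy from x repeatedly takes the prescribed action a, earns $R_h(\cdot,a)\cdot x$, draws z from q, and moves to $x^{a,z}$. Its return lies in $[-1,1]$. Put $V(x)=\max_{\alpha\in\Gamma_h}\alpha\cdot x$. Then
$$0\le V(x)\le1,\qquad |V(x)-V(y)|\le\|x-y\|,\qquad \|x\|=\max\{V(x),V(-x)\}.$$

## 3. COMPLEXITY RESULTS

Fix $\epsilon\in(0,1)$ and integers $\Lambda\ge2$ and $1\le k\le\lceil\log\Lambda\rceil$. Let $\delta=\Lambda^{-ck^2}$, where c is a sufficiently large absolute constant. We make two assumptions.

**(A1)** The planner has an $(n,B,\delta)$-description, and $n,\ H,\ |A|,\ |Z|,\ 1/\epsilon,\ \log B\le\Lambda$.

**(A2)** The planner has an integer
$$N\ge\min\Big\{\big(5\,\mathcal C(\delta/2)/\delta\big)^{2^k},\ \big(5\,\widehat{\mathcal C}(\delta/2)/\delta\big)^2\Big\}.$$

The other parameters are
$$m=\lceil Hn(3+4\log(B/\delta))\rceil,\qquad t=\lceil m^{1/k}\rceil,$$
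$$\eta_{k+1}=\frac1{4H\lceil1/\epsilon\rceil},\qquad \eta_j=\frac{\eta_{j+1}}{14H}\quad(1\le j\le k),\qquad G=\frac{132\,m^{3/2}}{\eta_1}.$$
We have $m=O(c\Lambda^3)$ and $G\le c^{3/2}\Lambda^{O(k)}$, with implied constants independent of c. Hence, for c large enough,
$$\delta\le G^{-(k+1)}.\tag{1}$$

The first lemma shows that mixtures behave much like beliefs.

**Lemma 1.**

(a) *The mean return of a run of π from x is $\alpha_\pi\cdot x$, and*
$$V(x)=\max\Big\{0,\ \max_a\Big[R_h(\cdot,a)\cdot x+\sum_zq(z|x,a)V(x^{a,z})\Big]\Big\}.$$

(b) *For any stopping time τ of such a run, $\mathbf E\|x_\tau\|\le2\|x\|$. Here $x_\tau$ counts as zero if the run ends before τ.*

(c) *Among any $N+1$ mixtures of size at most $2^k$ at one step, some two satisfy $\|y\ominus y'\|\le\delta$.*

*Proof.* (a) Suppose π plays a and continues with $\pi_z$ after observing z. Multiply its evaluation equation at $b_i$ by $w_i$ and sum over i. This gives
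$$\alpha_\pi\cdot x=R_h(\cdot,a)\cdot x+\sum_zq(z|x,a)\,\alpha_{\pi_z}\cdot x^{a,z}.$$
Induction gives the first claim, and maximization gives the second.

(b) Let W be the reward earned before τ. The mixture $x_\tau$ is a function of the history, so a policy may follow π until τ and then act optimally for $x_\tau$. Thus $\mathbf E[W+V(x_\tau)]\le V(x)$. Acting optimally for $-x_\tau$ instead gives $\mathbf E[-W+V(-x_\tau)]\le V(-x)$. Add these inequalities and use $\|y\|\le V(y)+V(-y)\le2\|y\|$.

(c) It suffices to cover these mixtures by N balls of radius δ. Let $p=2^k$. The unit sphere of $\ell_1^p$ has a $\delta/2$-net of size at most $(5/\delta)^p$. Round the weights to this net, and replace each belief by a center of a $\delta/2$-cover. This gives the first bound in (A2).

For the second bound, write the mixture as $\lambda b-(1-\lambda)b'$, with $\lambda\in[0,1]$ and $b,b'$ in the convex hull of $\mathcal R_h$. Round λ to within $\delta/4$, using at most $4/\delta$ values. Then replace b and b′ by centers. Each operation costs at most $\delta/2$. ∎

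Next we say when negligible mixtures force another mixture to be negligible. For y at step h, put $\psi(y)=\int\phi_h\,dy$. For a list J of mixtures, put
$$\Sigma_h(J)=(\delta/B)^2I+\sum_{y'\in J\text{ at step }h}\psi(y')\psi(y')^\top.$$
We say that J *spans* y if $\psi(y)^\top\Sigma_h(J)^{-1}\psi(y)\le1$. This can be checked directly, and it remains true when J grows. A *chain* is a list in which no element is spanned by its predecessors.

**Lemma 2.** *Every chain has fewer than m elements. If a chain spans y and its elements have norm at most β, where $\beta\ge\delta$, then $\|y\|\le3\sqrt m\,\beta$.*

*Proof.* Suppose a chain has $\nu n$ elements at step h. Each at least doubles $\det\Sigma_h$ and adds at most 1 to its trace. By the inequality of arithmetic and geometric means,
$$2^\nu\le1+\nu(B/\delta)^2\le2^{1+\nu/2}(B/\delta)^2.$$
So $\nu\le2+4\log(B/\delta)$. Summing over h proves the first claim.

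For the second, take $\alpha\in\Gamma_h$ and its vector θ. Every mixture y′ at step h satisfies $|\alpha\cdot y'-\theta\cdot\psi(y')|\le\delta$. By Cauchy–Schwarz,
$$(\theta\cdot\psi(y))^2\le\theta^\top\Sigma_h(J)\theta\le\delta^2+(m-1)(\beta+\delta)^2\le4m\beta^2.$$
Hence $|\alpha\cdot y|\le2\sqrt m\,\beta+\delta\le3\sqrt m\,\beta$. ∎

We now describe the basic search. A rare observation can turn a negligible mixture into a large one, so the search must choose carefully which successors it stores.

**Procedure SEARCH.** The input is a mixture x, a precision η with $1/\eta$ an integer, and a *matcher*. A matcher is any function that says, for an ordered pair of mixtures at one step, whether the first matches the second.

The search keeps a table of entries $(y',u)$, initially empty. For y at a step before H, define
$$U(y)=\min\big(\{1\}\cup\{u+\eta:\ (y',u)\text{ is an entry at that step and }y\text{ matches }y'\}\big).$$
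At step H, put $U=0$. Let $U^+$ be the right side of the equation in Lemma 1(a), with U in place of V. The *greedy policy* π takes a maximizing choice in that expression, where 0 means stopping. Ties are broken in a fixed way. Call y *loose* if $U^+(y)\le U(y)-2\eta$.

Repeat the following round.

1. Make $4Nm/\eta$ independent runs of π from x. Record the first loose mixture of each run, if there is one.
2. If there are fewer than Nm records, **halt**. Return π, $U(x)$, and the average return v of $2N/\eta^2$ further runs.
3. Otherwise, keep Nm records and remove N chains from them in turn. Build each chain by scanning the remaining records and taking every record that the chain does not yet span.
4. By Lemma 2, some record y remains. Enter $(y,u)$ in the table, where u is $U^+(y)$ rounded up to a multiple of η.
5. If $N+1$ entries have the same step and the same u, **overflow** and return their mixtures.

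**Lemma 3.** *For any fixed matcher, SEARCH ends within $HN/\eta+1$ rounds. Outside exceptional events of probability at most $3\cdot2^{-N}$ per round, the following hold.*

(a) *Every entered mixture has norm at most $(132\,m^{3/2}/\eta)\max\{\|x\|,\delta\}$.*

(b) *After an overflow, each returned mixture has been compared with all earlier returned mixtures and matches none of them.*

(c) *After a halt, $|v-\alpha_\pi\cdot x|<\eta$ and $\alpha_\pi\cdot x\ge U(x)-4H\eta$.*

(d) *If every match found satisfies $\|y-y'\|\le\eta$, then $U(x)\ge V(x)$ at a halt.*

*Proof.* The entered values u lie in $\{0,\eta,\dots,1-2\eta\}$, and there are at most H steps. This bounds the number of rounds.

(a) Let $\beta=44m\max\{\|x\|,\delta\}/\eta$. By Lemma 1(b) and Markov's inequality, a run produces a record of norm above β with probability at most $\eta/(22m)$. The probability that N or more runs of a round do so is at most
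$$\binom{4Nm/\eta}{N}\Big(\frac{\eta}{22m}\Big)^N\le\Big(\frac{4e}{22}\Big)^N\le2^{-N}.$$
Otherwise, one of the N disjoint chains contains no such record. That chain spans the remaining record y, so Lemma 2 gives $\|y\|\le3\sqrt m\,\beta$.

(b) Evaluating $U(y)$ compares y with all entries at its step. Suppose y is entered with value u and matches an earlier entry $(y',u')$. Since y is loose and $U(y)$ is a multiple of η, we have $u\le U(y)-2\eta\le u'-\eta$. So $u\ne u'$.

(c) By Hoeffding's inequality, the estimate v fails with probability at most $2e^{-N}\le2^{-N}$. If a run meets a loose mixture with probability above η, then the expected number of records exceeds $4Nm$. A Chernoff bound shows that the round then halts with probability at most $2^{-N}$.

We may therefore assume that a run meets a loose mixture with probability at most η. Until it does, $U<U^++2\eta$, so telescoping along the run loses at most $2H\eta$ in expectation. At the first loose mixture, U is at most 1 and the remaining return is at least −1. Hence
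$$U(x)\le\alpha_\pi\cdot x+2H\eta+2\eta\le\alpha_\pi\cdot x+4H\eta.$$

(d) Suppose all current entries $(y',u)$ satisfy $u\ge V(y')$. Since V is 1-Lipschitz and at most 1, every evaluated $U(y)$ is at least $V(y)$. By Lemma 1(a), so is every evaluated $U^+(y)$. The next entry therefore has the same property, and the claim follows by induction. ∎

It remains to build a matcher. We do so by running the search on differences of mixtures, with a matcher built in the same way one level down.

**Procedure TEST.** For $0\le j\le k$, the call $\mathrm{TEST}_j(x,J)$ takes a mixture x and a chain J. It returns *close*, *far*, or an *extension*. An extension is a list L of $t^j$ mixtures such that J followed by L is a chain.

$\mathrm{TEST}_0(x,J)$ returns *close* if J spans x. Otherwise it returns the extension $(x)$.

For $j\ge1$, the *$(j,J)$-matcher* says that y matches y′ when $\mathrm{TEST}_{j-1}(y\ominus y',J)$ returns *close*. Each search uses fresh coins for each distinct pair and stores the answers.

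For $j\ge1$, $\mathrm{TEST}_j(x,J)$ explores a tree of chains with root J. At a node J′ it does the following.

1. Run SEARCH on x and on $-x$, with precision $\eta_j$ and the $(j,J')$-matcher.
2. If either search halts with $v>2\eta_j$, return *far*.
3. For each search that overflows, consider all pairs of returned mixtures, with the later one first. Whenever the test of such a pair returned an extension L, create the child consisting of J′ followed by L.

As soon as a node of depth t is created, the call returns the concatenation of the t extensions on the path to it. If the tree is exhausted, it returns *close*.

The **planner** runs SEARCH on $b_0$ with precision $\eta_{k+1}$ and the $(k+1,\emptyset)$-matcher.

Call a chain *valid* if all its elements have norm at most $G^k\delta$. The algorithm cannot recognize valid chains, and many nodes may be invalid. The next lemma shows why this does no harm.

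**Lemma 4.** *Suppose that no search executed by the planner has an exceptional event. Then every executed call $\mathrm{TEST}_j(x,J)$ has the following properties.*

(a) *If it returns far, then $\|x\|>\delta$.*

(b) *If it returns an extension, every element of the extension has norm at most $G^j\max\{\|x\|,\delta\}$.*

(c) *If it returns close and J is valid, then $\|x\|\le\eta_{j+1}/2$.*

*Proof.* We use induction on j. For $j=0$, parts (a) and (b) are immediate. For (c), Lemma 2 and (1) give $\|x\|\le3\sqrt m\,G^k\delta\le3\sqrt m/G\le\eta_1/2$.

Let $j\ge1$. Sizes at most double at each level of the recursion, so x and its successors have size at most $2^{k+1-j}\le2^k$.

(a) By Lemma 3(c), some policy has $|\alpha_\pi\cdot x|>\eta_j\ge\delta$.

(b) Lemma 3(a) holds for any matcher. So at every node, valid or not, all entered mixtures have norm at most $G\max\{\|x\|,\delta\}$. The same bound holds for $y\ominus y'$ when y and y′ are entered mixtures. Now apply (b) at level $j-1$.

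(c) Suppose that J is valid, that the call returns *close*, and that $\|x\|>\eta_{j+1}/2=7H\eta_j$. By symmetry, assume $V(x)=\|x\|$. The whole tree was explored. Choose a valid node J′ of greatest depth, and consider the search on x at that node.

By (c) at level $j-1$, every match in this search satisfies $\|y-y'\|=2\|y\ominus y'\|\le\eta_j$. If the search had halted, Lemma 3(c,d) would give
$$v>V(x)-4H\eta_j-\eta_j>2\eta_j,$$
and the call would have returned *far*. So the search overflowed.

By Lemma 1(c), two of the returned mixtures satisfy $\|y\ominus y'\|\le\delta$. Their test did not return *close*, by Lemma 3(b). It did not return *far*, by (a) at level $j-1$. It therefore returned an extension, whose elements have norm at most $G^{j-1}\delta$ by (b) at level $j-1$. Thus J′ has a valid child, contradicting the choice of J′. ∎

With Lemma 4 we can bound the cost of planning by covering numbers in the unknown metric.

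**Theorem 1.** *There is an absolute constant c with the following property. Let $1\le k\le\lceil\log\Lambda\rceil$ and $\delta=\Lambda^{-ck^2}$, and assume (A1) and (A2). In the cost model of Section 2, the planner runs in time*
$$N^{O(k\Lambda^{3/k})}.$$
*With probability at least $1-\delta$, it returns an estimate within ε of $V^*(b_0)$ and a policy of value at least $V^*(b_0)-\epsilon$. Each decision of the policy takes time within the same bound.*

*Proof.* We first bound the time. The quantities $m$, $1/\eta_1$, Λ and $2^k$ are all at most N. So a search makes $N^{O(1)}$ operations and matcher calls. The tree of one test has depth at most t and branching at most $2(N+1)^2$. If $T_j$ bounds the cost of a level-j test, then
$$T_0\le N^{O(1)},\qquad T_j\le N^{O(t)}(1+T_{j-1}).$$
The total is $N^{O(kt)}$, and $t=O(\Lambda^{3/k})$. This bound holds for every outcome of the coins.

Next we bound the failure probability. For each search, regard the coins of all its possible tests as drawn when the search starts. Given these coins, its matcher is a fixed function, and Lemma 3 applies. There are at most $N^{O(kt)}$ rounds in total. Since $kt\le G\le\delta^{-1/2}\le N^{1/4}$, the probability of any exceptional event is at most $N^{O(kt)}2^{-N}\le\delta$ when c is large.

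Assume there is no exceptional event. Since $t^k\ge m$, Lemma 2 shows that a level-k test cannot return an extension. If the top search overflowed, Lemma 1(c) would give a returned pair with $\|y\ominus y'\|\le\delta$. Its test could return neither *close*, by Lemma 3(b), nor *far*, by Lemma 4(a). This is impossible, so the top search halts.

The empty chain is valid. By Lemma 4(c), every match of the top search is therefore within $\eta_{k+1}$. Lemma 3(c,d) now gives
$$V^*(b_0)\le U(b_0)\le\alpha_\pi\cdot b_0+\epsilon\le V^*(b_0)+\epsilon.$$

To execute π, track the belief and evaluate the greedy choice from the final table. This takes $N^{O(1)}$ level-k tests per decision. Coins for new pairs are drawn when needed, and are included in the probability statement above. ∎

Different depths k give different guarantees.

**Corollary 1.** *Assume (A1) with the value of δ in each row. Given the bound in that row, the planner meets the guarantee of Theorem 1 in the stated time.*

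| Given bound | δ | Time |
|---|---|---|
| $\mathcal C(\delta/2)\le C$ | $\Lambda^{-O_\xi(1)}$, for any fixed $\xi>0$ | $(2C)^{O_\xi(\Lambda^\xi)}$ |
| $\mathcal C(\delta/2)\le C$ | $2^{-O(\log^2\Lambda)}$ | $(2C)^{2^{O(\sqrt{\log\Lambda})}}$ |
| $\widehat{\mathcal C}(\delta/2)\le C$ | $2^{-O(\log^3\Lambda)}$ | $C^{O(\log\Lambda)}\,2^{O(\log^4\Lambda)}$ |
| Each matrix $(\alpha\cdot b)_{b\in\mathcal R_h,\,\alpha\in\Gamma_h}$ is entrywise within $\delta/8$ of a matrix of rank at most r, where $r\ge1$ | $2^{-O(\log^3\Lambda)}$ | $2^{O(r\log^4\Lambda)}$ |

*Proof.* For the first three rows, take $k=\min\{\lceil4/\xi\rceil,\lceil\log\Lambda\rceil\}$, $k=\lceil\sqrt{\log\Lambda}\rceil$ and $k=\lceil\log\Lambda\rceil$.

For the last row, take a maximal $\delta/2$-separated subset of the convex hull of $\mathcal R_h$. The value vector of each of its points lies within $\delta/8$, in the maximum norm, of a vector in a fixed space of dimension at most r. These nearby vectors are $\delta/4$-separated and have norm at most 2. Comparing volumes gives $\widehat{\mathcal C}(\delta/2)\le(1+16/\delta)^r$, and the third row applies. ∎

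The corollary has three consequences. (1) A small cover in the value metric is useful by its existence alone. (2) Approximate rank can replace exact rank in the exponent of the planning time, at the cost of a polylogarithmic factor. (3) The size of the description enters the exponent only through $\Lambda^{o(1)}$ or powers of $\log\Lambda$ in the last three rows, so the description need not identify what is relevant.

We do not obtain polynomial time. Our radius is also finer than that of [10], whose planner is faster when the $\ell_1$ cover is already small.

Finally, we examine the assumptions, beginning with (A1) for continuous states. Let $S=\mathbb R^d$ and $s'=f_h(s,a)+\zeta$, where ζ is standard Gaussian and $|f_h|_2\le D$. The maps $f_h$, the rewards and the observation likelihoods may be arbitrary measurable functions. Every nonzero $\alpha\in\Gamma_h$ has the form $R_h(s,a)+\mathbf E\,g(f_h(s,a)+\zeta)$ with $0\le g\le1$. Expanding g in normalized Hermite polynomials gives
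$$\mathbf E\,g(y+\zeta)=\sum_{\kappa\in\mathbb N^d}\hat g_\kappa\frac{y^\kappa}{\sqrt{\kappa!}},\qquad \sum_\kappa\hat g_\kappa^2\le1,\qquad \sum_{|\kappa|=i}\frac{y^{2\kappa}}{\kappa!}=\frac{|y|_2^{2i}}{i!}.$$
By Cauchy–Schwarz, truncation at degree $p=O(D^2+\log(1/\delta))$ has error at most δ. Take as features the rewards and the normalized monomials in $f_h(s,a)$, for all a, with a common rescaling. This gives
$$n\le|A|\big(1+(p+1)^d\big),\qquad \log B=O(1+D^2+\log|A|).$$
For fixed d, (A1) thus holds with Λ polynomial in $D,H,|A|,|Z|$ and $1/\epsilon$. Lipschitz continuity of the α-functions alone does not in general give a description this accurate.

One might also hope to use only the optimal α-functions, as in [20], to use a coarse radius, or to certify the answer. Each runs into a hardness barrier. The reductions adapt familiar satisfiability and fingerprinting gadgets; compare [5, 13, 14]. We assume the randomized exponential time hypothesis [11]: 3SAT on v variables has no randomized algorithm with time $2^{o(v)}$.

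**Theorem 2.** *Consider finite-state POMDPs, with $\Lambda=\max\{|S|,H,|A|,|Z|,1/\epsilon\}$. Under this hypothesis, no algorithm with time $2^{\Lambda^{o(1)}}$ and success probability 2/3 does any of the following.*

(a) *Estimate $V^*(b_0)$ within ε whenever $\mathcal C(0)\le\Lambda$, if $\Gamma_h$ in Definition 1 is replaced by the minimal set representing $V^*$ on all beliefs at step h.*

(b) *Estimate $V^*(b_0)$ within ε whenever $\mathcal C(|S|^{-1/2+\xi})\le2$, for a fixed $\xi\in(0,1/2)$.*

(c) *Return an upper bound on $V^*(b_0)$ for every input, which is within ε of it whenever $\mathcal C(2^{-\Lambda^{1/3}})=1$.*

*Proof.* SAT has a randomized polynomial-time reduction to formulas with at most one satisfying assignment [18]. It suffices to decide these with Λ polynomial in their length. We may assume that every variable occurs and that every clause has three distinct variables.

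(a) Let there be M clauses, and put $\omega=1/(8M^2)$. The state is a hidden uniform clause i, together with one of the seven assignments σ satisfying it. During the first M steps nothing is observed, and the j-th action sets σ if $i=j$.

The agent then exits or tests. Exit j pays $1-\omega-1/M+\mathbf 1[i=j]$ and ends the process. A test reveals the name of a uniform variable of clause i and replaces the state by its value under σ. The agent then earns 1 for guessing that bit. All rewards are divided by 3 for normalization; we describe values before this division.

A guessing rule is an assignment g. Suppose it does at least as well as every exit at some belief. Then its value is at least $1-\omega$. Moreover, each clause has mass at most $1/M+\omega$, and hence at least $1/(2M)$. A clause violated by g would cost at least $1/(6M)>\omega$. So g satisfies the formula.

Up to the test, $V^*$ is therefore represented by the M exit functions and at most one other function, which follows the satisfying assignment. The exit functions are constant on reachable beliefs. The other takes at most $3M+1$ values there. After the test or exit, at most $M(M+1)+1$ beliefs are reachable. The optimal value is 1 for a satisfiable formula and $1-\omega$ otherwise. Taking $\epsilon=\omega/10$ distinguishes the cases and gives $\mathcal C(0)\le\Lambda$.

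(b) List the ℓ literal occurrences clause by clause. There are no observations. The i-th action is a bit $a_i$, the claimed value of the variable at occurrence i. Let i′ be the first occurrence of that variable. Over a prime field $\mathbb F_p$, the polynomial
$$P(\rho)=\sum_{i=1}^{\ell}\rho^i(a_i-a_{i'})$$
is the zero polynomial exactly when the claims are consistent.

The state holds a uniform $\rho\in\mathbb F_p$, a running sum for $P(\rho)$, and a bit recording whether the current clause is satisfied. The running sum can be updated because P is linear in the actions. An unsatisfied clause leads to an absorbing dead state. A live state with final sum zero earns 1. Thus $|S|=2p^2+1$.

A satisfying assignment earns 1, and every other action sequence earns at most $\ell/p$. So at each step, all reachable beliefs but at most one have norm at most $\ell/p$. Choose p between $\ell^{1/\xi}$ and $2\ell^{1/\xi}$. Then $\ell/p\le|S|^{-1/2+\xi}$, and $\epsilon=1/5$ distinguishes the cases.

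(c) Use the construction in (b) with $2\ell\le p\le4\ell$. Repeat it ℓ times with fresh values of ρ, and pay 1 only if every repetition passes. Then $\Lambda=O(\ell^2)$. A satisfiable formula has value 1. For an unsatisfiable formula, every reachable belief has norm at most $2^{-\ell}$, so $\mathcal C(2^{-\Lambda^{1/3}})=1$ for large ℓ. With $\epsilon=1/5$, the returned upper bound decides satisfiability. ∎

Part (c) gives a further reason to study the inadmissible heuristics of [19, 20]. Our estimate U may fail to be an upper bound when (A2) is false. Under the stated hypothesis, every planner with the guarantee in the second row of Corollary 1 must allow such a failure.
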